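# The Computational Cost of Learning to Switch Optimally from Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much computation is needed to solve an optimal switching problem from sample paths, assuming only that the optimal continuation values are linear in known features. Polynomially many paths contain enough information, and in the special case of optimal stopping a good policy can be found in polynomial time. We show that there is no polynomial-time algorithm for switching if sparse noisy parities are hard to learn. We also give an algorithm that, with $T$ dates, $d$ features and two choices per date, takes time $\exp O(\sqrt{T\log(dT)})$ up to polynomial factors. The corresponding guarantee for backward regression is $\exp O(T)$. An unconditional lower bound shows that, when the number of modes is allowed to grow, no statistical-query algorithm improves our exponent by more than a constant factor.

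**Keywords:** optimal switching, regression Monte Carlo, linear function approximation, statistical queries, computational hardness

## 1. Regression Methods for Optimal Switching

Many sequential decisions have no effect on the randomness that makes them difficult. For example, the operator of a power plant decides each hour whether to start it, stop it, or change its output. These decisions determine the options available in the next hour, but they do not move the prices of gas and electricity. Such problems are called *optimal switching* problems in finance and *exogenous Markov decision processes* in reinforcement learning (Sinclair et al. 2023). They would seem to be the easiest sequential problems to learn. One recorded price history shows what every policy would have earned, so there is no need to explore.

The standard method is to work backward in time, fitting the value of continuing in each operating mode by least squares. It was developed for optimal stopping by Tsitsiklis and Van Roy (2001) and by Longstaff and Schwartz (2001), and analyzed as statistical learning by Egloff (2005) and Zanger (2020). Carmona and Ludkovski (2008) extended it to switching. A basic question is what can be done when the features are perfect, that is, when the optimal continuation values lie exactly in their span. This assumption is called *realizability*. For stopping it is enough, because the errors of the Tsitsiklis–Van Roy method merely add from one date to the next. For problems with several modes, the available bounds multiply the error at every date (e.g., Bayer et al. 2022). To our knowledge it has remained open whether realizability permits a polynomial-time algorithm for switching.

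Earlier work has avoided the compounding in several ways. One can fit by local averaging (Gordon 1995, Aïd et al. 2014), which gives up general features. One can assume that the features represent the backup of every candidate value function (Munos & Szepesvári 2008), which is much stronger than realizability. One can search through all candidates (Kearns, Mansour & Ng 2000, Xie & Jiang 2021), which takes time exponential in the number of features. Reweighting the fit restores stability when a single policy is being evaluated (Sutton, Mahmood & White 2016, van der Laan & Kallus 2025), but here the policy is unknown. On the negative side, Kane et al. (2022) proved that general reinforcement learning is computationally hard under linear realizability. Their agent must find its way through exponentially many controlled states, a difficulty that does not arise when the modes can be listed.

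Our main result is that switching is nevertheless hard, though much less hard than the bound for regression suggests. Suppose there are $T$ dates, $K$ modes, $d$ features, and two choices per date. We give an algorithm that reaches accuracy $\epsilon$ in time

$$\operatorname{poly}(d,K,T,1/\epsilon)\cdot\exp O\big(\sqrt{T\log(dT)}\big).$$

Like regression, it uses the data only through averages over paths. We prove that every algorithm of this kind has cost $\exp\Omega(\sqrt{T\log d})$ on some problems in which $K$ and $1/\epsilon$ are only $\exp O(\sqrt{T/\log d})$. Under a standard cryptographic assumption, the same problems rule out all polynomial-time algorithms.

We first define the problem and recall why it is statistically easy. We then develop the algorithm, stabilizing first the backup and then the fit. The last two technical sections construct the hard problems.

## 2. Learning to Switch from Sample Paths

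Let $X_1,\dots,X_T$ be a Markov process with an unknown law. A controller starts in a fixed mode $k_0\in\{1,\dots,K\}$. At date $t$, in mode $k$, it observes $X_t$ and moves to a mode $j$ in a nonempty set $\mathcal A_t(k,X_t)$ of size at most $A$. It receives the reward $r_t(k,j,X_t)\in[-1,1]$. The process $X$ is unaffected. The optimal values and *continuation values* are defined by $Q_T\doteq0$ and

$$V_t(k,x)\doteq\max_{j\in\mathcal A_t(k,x)}\big[r_t(k,j,x)+Q_t(j,x)\big],\qquad Q_t(j,x)\doteq\mathbb E\big[V_{t+1}(j,X_{t+1})\mid X_t=x\big].$$

We call the problem *realizable* if, for all $t$, $j$ and $x$,

$$Q_t(j,x)=\phi_t(j,x)^\top\theta_t,\qquad \phi_t(j,x)\in[-1,1]^d,\quad\theta_t\in[-1,1]^d. \tag{1}$$

Other bounds on the features and parameters can be absorbed by rescaling. A separate parameter vector for each mode is the special case of (1) with $dK$ features.

The learner knows $\mathcal A$, $r$ and $\phi$, and receives independent paths of $X$. With probability at least $2/3$, it must output a deterministic policy whose expected total reward is within $\epsilon\in(0,1]$ of the optimum. The policy may depend on the observed history. Running time includes the time to evaluate the policy. In the upper bound we count arithmetic operations, including roots, and evaluations of $\mathcal A$, $r$ and $\phi$. Throughout, $C$ and $c$ denote positive absolute constants.

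Few paths are needed, by the argument of Kearns et al. (2000). Consider the policies that are greedy for some $\theta_1,\dots,\theta_T$. One of them is optimal. On $n$ paths, their choices at date $t$ are determined by the signs of at most $nK^3$ affine functions of $\theta_t$, so they behave in at most $(2nK^3+1)^{dT}$ ways. By symmetrization and a union bound, the one that does best on the sample is $\epsilon$-optimal once $n=\tilde O(dT^3/\epsilon^2)$. The difficulty is to find it.

A *statistical-query* learner (Kearns 1998) does not see individual paths. It adaptively submits functions of a path with values in $[-1,1]$ and receives their expectations, up to an adversarial error. We say it has *cost* $S$ if it makes at most $S$ queries and tolerates errors of size $1/S$. By Hoeffding's inequality, such a learner can be run on $O(S^3\log(2S/\delta))$ paths with additional failure probability $\delta$, using fresh paths for each query.

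## 3. Stability of the Backup

Suppose we have an estimate $\hat Q_{t+1}$ and back it up to form

$$\hat V_{t+1}(k)\doteq\max_{j\in\mathcal A_{t+1}(k,X_{t+1})}\big[r_{t+1}(k,j,X_{t+1})+\hat Q_{t+1}(j)\big].$$

From here on we treat values as random vectors in $\mathbb R^K$, indexed by mode. The backup does not increase the largest error. It can, however, copy that error into many modes, and so increase the sum of squared errors that regression controls.

The remedy is to weight each mode by the total weight of the modes that can copy from it. Let $F_0$ be the indicator of $k_0$, and let

$$F_t(j)\doteq\sum_{k:\ j\in\mathcal A_t(k,X_t)}F_{t-1}(k).$$

This is the followon recursion of Sutton et al. (2016), with the allowed moves taking the place of a target policy's transition probabilities. It counts the schedules of moves that reach $j$ on the present path. Let $N\ge2$ be a known bound on the number of complete schedules on any path. Then $\sum_jF_t(j)\le N$ for all $t$, and for $A\ge2$ we can always take $N=A^T$.

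Fix an even integer $p\ge2$, and let $W_t$ be the diagonal matrix with entries $F_t(k)^{1/p}$. On every path,

$$\begin{aligned}\big\|W_t(\hat V_{t+1}-V_{t+1})\big\|_p^p&\le\sum_kF_t(k)\sum_{j\in\mathcal A_{t+1}(k,X_{t+1})}\big|\hat Q_{t+1}(j)-Q_{t+1}(j)\big|^p\\&=\big\|W_{t+1}(\hat Q_{t+1}-Q_{t+1})\big\|_p^p.\end{aligned}\tag{2}$$

Consider first $p=2$. Weighted least squares is then an orthogonal projection in the matching norm, so neither the backup nor the fit expands errors. But each new estimation error is magnified by weights as large as $\sqrt N$. For stopping, $N=T+1$ and this is harmless. For switching it leads to a cost of $A^{O(T)}$.

A larger $p$ reduces the magnification to $N^{1/p}$. The trouble is that least squares can expand errors in a $p$-norm, and a constant expansion per date would again be exponential in $T$. We need a fit that expands errors hardly at all.

## 4. Stability of the Fit

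Together with each estimate $\hat Q_t$ we learn a positive *scale* $\sigma_t$, which allows for errors being much larger on some histories than on others. Both are functions of $X_1,\dots,X_t$, and $\hat Q_t$ need not be linear in the features. We measure them by a loss with a concomitant scale (cf. Huber 1981):

$$\ell(u,\sigma)\doteq\frac1p\,\frac{\|u\|_p^p}{\sigma^{p-1}}+\Big(1-\frac1p\Big)\sigma\ \ge\ \|u\|_p.$$

The inequality is that of the arithmetic and geometric means. The loss is jointly convex, being the perspective of a convex function. With powers taken entrywise, its gradient is

$$\nabla_u\ell=(u/\sigma)^{p-1},\qquad\partial_\sigma\ell=\Big(1-\frac1p\Big)\big(1-\|u/\sigma\|_p^p\big).\tag{3}$$

Let $\eta\doteq\epsilon/(2T^2)$, $\Lambda\doteq T\eta$ and $U\doteq2TN^{1/p}$. Working backward, we will ensure that

$$\mathbb E\,\ell\big(W_t(\hat Q_t-Q_t),\sigma_t\big)\le(T-t+1)\eta,\qquad\|\hat Q_t\|_\infty\le T,\qquad0<\sigma_t\le U.\tag{4}$$

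This holds at date $T$ with $\hat Q_T\doteq0$ and $\sigma_T\doteq\eta$. Suppose it holds at date $t+1$. Let $\Psi$ be the $K\times d$ matrix with rows $F_t(k)^{1/p}\phi_t(k,X_t)^\top$, write $\theta$ for $\theta_t$, and define the target $y\doteq W_t\hat V_{t+1}$. By (1),

$$y=\Psi\theta+e+\xi,\qquad e\doteq W_t(\hat V_{t+1}-V_{t+1}),\qquad\mathbb E[\xi\mid X_1,\dots,X_t]=0.\tag{5}$$

The target and the columns of $\Psi$ have $p$-norm at most $U$. By (2) and (4),

$$\mathbb E\|e\|_p\le\mathbb E\,\ell(e,\sigma_{t+1})\le(T-t)\eta\le\Lambda.\tag{6}$$

The fit has two stages. The first locates $\theta$ roughly, and the second removes the resulting expansion of the error.

**Locating the parameter.** Call a pair $(a,b)\in\mathbb R^d\times\mathbb R$ *valid* if $|a^\top\theta-b|\le2\Lambda$. There are $d$ trivial valid pairs, in which $a$ is $\Lambda$ times a coordinate vector and $b=0$.

Any vector $v$ yields another. Let $g$ be the vector $(\Psi v/\|\Psi v\|_p)^{p-1}$, or zero if $\Psi v=0$. Its dual norm is at most one, and $g^\top\Psi v=\|\Psi v\|_p$. Query $a\approx\mathbb E[\Psi^\top g]$ and $b\approx\mathbb E[g^\top y]$, each entry to within $\Lambda/(2d)$. By (5) and (6),

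$$|a^\top\theta-b|\le\mathbb E\|e\|_p+(d+1)\frac{\Lambda}{2d}\le2\Lambda.$$

We now run the barycentric-spanner procedure of Awerbuch and Kleinberg (2008). Keep $d$ valid pairs $(a_i,b_i)$, initially the trivial ones, and let $v_1,\dots,v_d$ be the basis dual to $a_1,\dots,a_d$. For each $i$, examine the trivial pairs and the pair obtained from $v_i$. If one of them has $|a^\top v_i|>2$, substitute it for the $i$th pair and begin the examination again.

Each substitution more than doubles $|\det(a_1,\dots,a_d)|$, which starts at $\Lambda^d$ and never exceeds $(2U\sqrt d)^d$. There are therefore at most $d\log_2(2U\sqrt d/\Lambda)$ substitutions. At the end, the trivial pairs show that $\|v_i\|_\infty\le2/\Lambda$. The pair obtained from $v_i$ then shows that

$$\mathbb E\|\Psi v_i\|_p\le2+d\cdot\frac{\Lambda}{2d}\cdot\frac2\Lambda=3.$$

Let $\bar\theta\doteq\sum_ib_iv_i$. Because $\theta=\sum_i(a_i^\top\theta)v_i$, validity gives

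$$\theta=\bar\theta+2\Lambda\sum_{i=1}^d\lambda_iv_i\quad\text{for some unknown }\lambda_i\in[-1,1].\tag{7}$$

Finally, define a floor for the scale, $\sigma^\circ\doteq\frac{\eta}{12d}\sum_i(\|\Psi v_i\|_p+3)$, and let $R\doteq24dT$. Then

$$\mathbb E\,\sigma^\circ\le\frac\eta2,\qquad\|\Psi(\theta-\bar\theta)\|_p\le2\Lambda\sum_i\|\Psi v_i\|_p\le R\sigma^\circ.\tag{8}$$

**Removing the expansion.** We next build predictions $f\in\mathbb R^K$ of $y$ and $\tilde\sigma\ge0$ of $\sigma_{t+1}$. Both are functions of $X_1,\dots,X_t$, initially zero. The aim is to make their residual uncorrelated with the gradient of the loss. That gradient involves the unknown $\lambda_i$, but it is a polynomial in them, so it suffices to treat each coefficient. This is the method of multicalibration (Hébert-Johnson et al. 2018), in the form used for polynomial losses by Gopalan et al. (2023).

Given the current $f$ and $\tilde\sigma$, define

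$$\sigma\doteq\max\Big\{\tilde\sigma,\ \sigma^\circ,\ \frac{\|f-\Psi\bar\theta\|_p}{R+1}\Big\},\qquad\zeta_0\doteq\frac{f-\Psi\bar\theta}{\sigma},\qquad\zeta_i\doteq-\frac{2\Lambda\Psi v_i}{\sigma}\quad(1\le i\le d).\tag{9}$$

All of $\zeta_0,\dots,\zeta_d$ have $p$-norm at most $R+1$. The *tests* are the following random vectors in $\mathbb R^K\times\mathbb R$, where $\odot$ is the entrywise product and the indices range over $0,\dots,d$:

$$\big(\zeta_{i_1}\odot\dots\odot\zeta_{i_{p-1}},\,0\big),\qquad\big(0,\,\mathbf 1^\top(\zeta_{i_1}\odot\dots\odot\zeta_{i_p})\big),\qquad(0,1).$$

There are at most $D\doteq3(d+1)^p$ tests. By Hölder's inequality, each has Euclidean norm at most $G\doteq(R+1)^p$.

Let $z\doteq(y-f,\ \sigma_{t+1}-\tilde\sigma)$ be the residual, and let $\alpha\doteq\eta/(3D)$. Query $\mathbb E[g^\top z]$ to within $\alpha/2$ for every test $g$. If some answer exceeds $\alpha$ in absolute value, add $\pm\alpha g/(2G^2)$ to $(f,\tilde\sigma)$, using the sign of that answer. Then replace $\tilde\sigma$ by its positive part, recompute the tests, and repeat.

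Each addition decreases $\mathbb E\|z\|_2^2$ by at least

$$2\cdot\frac{\alpha}{2G^2}\cdot\frac\alpha2-\frac{\alpha^2}{4G^2}=\frac{\alpha^2}{4G^2},$$

and taking the positive part cannot increase it. It starts at no more than $(K+1)U^2$, so the loop ends after at most $4(K+1)U^2G^2/\alpha^2$ updates. At that point every test satisfies $|\mathbb E[g^\top z]|\le3\alpha/2$.

We can now bound the loss. Let $u\doteq f-\Psi\theta$. By (7), $u/\sigma=\zeta_0+\sum_i\lambda_i\zeta_i$. Expanding the powers in (3) shows that $\nabla\ell(u,\sigma)$ is a combination of the tests with nonrandom coefficients in $[-1,1]$. Hence

$$\big|\mathbb E[\nabla\ell(u,\sigma)^\top z]\big|\le\eta/2.\tag{10}$$

Convexity gives $\ell(e,\sigma_{t+1})\ge\ell(u,\sigma)+\nabla\ell(u,\sigma)^\top(e-u,\ \sigma_{t+1}-\sigma)$. By (5), $e-u=y-f-\xi$, and $\xi$ contributes nothing in expectation. Thus

$$\mathbb E\,\ell(u,\sigma)\le\mathbb E\,\ell(e,\sigma_{t+1})-\mathbb E[\nabla\ell(u,\sigma)^\top z]+\mathbb E\big[(\sigma-\tilde\sigma)\,\partial_\sigma\ell(u,\sigma)\big].\tag{11}$$

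The quantity inside the last expectation is at most $\sigma^\circ$, whichever term attains the maximum in (9):

- If $\sigma=\tilde\sigma$, it is zero.
- If $\sigma=\sigma^\circ$, then $0\le\sigma-\tilde\sigma\le\sigma^\circ$ and $\partial_\sigma\ell\le1$.
- Otherwise, (8) gives $\|u\|_p\ge(R+1)\sigma-R\sigma^\circ\ge\sigma$, so $\partial_\sigma\ell\le0$.

Combining (6), (8), (10) and (11), we obtain $\mathbb E\,\ell(u,\sigma)\le(T-t+1)\eta$.

To finish the step, let $\hat Q_t(k)$ be $f(k)/F_t(k)^{1/p}$ clipped to $[-T,T]$, or zero if $F_t(k)=0$. Each entry of $W_t(\hat Q_t-Q_t)$ is then no larger in magnitude than the corresponding entry of $u$, and the whole vector has $p$-norm at most $U$. By (3), the loss does not increase when we take $\sigma_t\doteq\min\{\sigma,U\}$. This establishes (4) at date $t$.

**The policy and its cost.** The policy tracks $F_t$ and acts greedily with respect to $\hat Q_t$. Let $k_t$ be the mode it selects at date $t$. Every mode available to it has $F_t\ge1$. By telescoping and (4), its shortfall from the optimum is

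$$\sum_{t=1}^T\mathbb E\big[V_t(k_{t-1})-r_t(k_{t-1},k_t,X_t)-Q_t(k_t)\big]\le2\sum_{t=1}^T\mathbb E\big\|W_t(\hat Q_t-Q_t)\big\|_p\le2T\Lambda=\epsilon.$$

To evaluate $\hat Q_t$ and $\sigma_t$ on a history, we compute $F_t$ and replay the updates of date $t$ only. Each update changes $(f,\tilde\sigma)$ by at most $\alpha$ in norm. The number of queries, their ranges, their inverse tolerances and their evaluation times are therefore all polynomial in $K$, $1/\epsilon$, $(2dT)^p$ and $N^{1/p}$. We balance the last two by choosing $p\doteq2\big\lceil\sqrt{\log N/\log(2dT)}\big\rceil$. This completes the proof of our first theorem.

**Theorem 1 (Subexponential learning).** *Consider any switching problem with*

- *$T$ dates and $K$ modes,*
- *at most $N$ schedules on each path, and*
- *continuation values realizable with $d$ features, as in (1).*

*The algorithm above is a statistical-query learner that returns an $\epsilon$-optimal policy. Its cost, and its running time when implemented with sample paths, are at most*

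$$(2dKT/\epsilon)^{C}\exp\Big(C\sqrt{\log N\,\log(2dT)}\Big).$$

With $N=A^T$ the exponent is of order $\sqrt{T\log A\log(2dT)}$. For stopping the bound is polynomial. No condition on the feature covariances is needed.

## 5. An Amplifier Hidden in High Degrees

Before constructing the hard problems, it helps to see informally what must be overcome. We would like to reward the controller for guessing long parities of a secret string, because such rewards reveal little to an efficient learner. Realizability with few features, on the other hand, calls for values of low degree in the secret. We must therefore arrange that the long parities cancel against the value of later decisions.

A call option with a random strike $w$, written on a quantity $Z$, has value $\mathbb E(Z-w)_+$. Its slope is at most one. If $Z$ is an average of many random signs, then $Z$ is nearly always small. A cubic can agree with the option for small $Z$ and yet be steep at $Z=1$. In this section we show that the difference between the two can be made to consist entirely of long parities.

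Fix an integer $q\ge1$ and a large absolute integer $C_0$. Define

$$\omega\doteq C_0q+\tfrac12,\qquad B\doteq128\omega,\qquad M\doteq129\omega,\qquad h\doteq\frac\omega M=\frac1{129}.$$

For $z=(z_0,\dots,z_B)\in\{\pm1\}^{B+1}$, let

$$Z\doteq\frac{\omega z_0+z_1+\dots+z_B}{M}\in[-1,1].$$

This lies on the lattice $(\mathbb Z+\frac12)/M$. Because $2\omega$ is odd and $z_1+\dots+z_B$ is even, $Z$ determines both $z_0$ and that sum. Our cubic is the increasing function

$$P(x)\doteq\frac{(x+4h)^3}{192h^2},$$

which has $P(-4h)=P'(-4h)=0$ and $P'(4h)=1$. When $z_1=\dots=z_B=1$ we have $Z=1-h+hz_0$, and so

$$P(Z)=\kappa+\rho z_0,\qquad\kappa\doteq\frac{P(1)+P(1-2h)}2,\qquad\rho\doteq\frac{P(1)-P(1-2h)}2\ge\frac{6h}{384h^2}>2.\tag{12}$$

Thus the cubic amplifies $z_0$ by more than two.

Let $\psi_0$ be the convex function that equals $P$ on $[-4h,4h]$, is zero to the left, and has slope one to the right. Let $H_0(z)\doteq P(Z)-\psi_0(Z)$. Then $|H_0|\le h^{-2}$, and $H_0$ vanishes on the central event $\mathcal C\doteq\{|Z|\le2h\}$. For uniform $z$, Hoeffding's inequality gives

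$$\mathbb P(\mathcal C^c)\le\mathbb P\{|z_1+\dots+z_B|>\omega\}\le2e^{-\omega/256}.$$

We remove the low-degree part of $H_0$ by duality, as is done for resilient functions (Dachman-Soled et al. 2015). We use the fact that every polynomial $f$ of degree at most $q$ on the uniform cube satisfies $(\mathbb Ef^2)^{1/2}\le e^q\,\mathbb E|f|$ (O'Donnell 2014, Theorem 9.22).

Let $\tau\doteq e^q\,\mathbb P(\mathcal C^c)^{1/2}$. We take $C_0$ large enough that $2\tau h^{-2}\le M^{-2}$ for every $q\ge1$. In particular $\tau\le1/2$. By Cauchy–Schwarz, $\mathbb E[|f|\mathbf 1_{\mathcal C^c}]\le\tau\,\mathbb E|f|$, and hence $\mathbb E[|f|\mathbf 1_{\mathcal C^c}]\le2\tau\,\mathbb E[|f|\mathbf 1_{\mathcal C}]$. It follows that

$$|\mathbb E[H_0f]|\le M^{-2}\,\mathbb E[|f|\mathbf 1_{\mathcal C}]\qquad\text{whenever }\deg f<q.$$

By the Hahn–Banach theorem, there is a function $\delta$ supported on $\mathcal C$, with $|\delta|\le M^{-2}$, such that $\mathbb E[\delta f]=\mathbb E[H_0f]$ for all these $f$. The conditions on $\delta$ are rational linear constraints, so it can be taken rational. Averaging it over permutations of $z_1,\dots,z_B$ preserves the conditions and makes it a function of $Z$. Extend it by zero to the rest of the lattice, and let $\psi\doteq\psi_0+\delta$.

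It remains to check that $\psi$ is the value of an option. Consider its second differences on the lattice. At a point $w$ with $|w|\le3h$, that of $\psi_0$ is $P''(w)/M^2\ge1/(32hM^2)>4/M^2$, whereas that of $\delta$ is at least $-4/M^2$. At all other points, that of $\delta$ is zero. The second differences of $\psi$ are thus nonnegative, and they vanish outside $[-5h,5h]$.

Multiplied by $M$, they sum to the total change of slope, which is one. They therefore define a distribution for $w$. The functions $\psi(x)$ and $\mathbb E(x-w)_+$ have the same second differences and both vanish far to the left, so they agree on the lattice. Setting $H\doteq H_0-\delta$, we have shown the following.

**Lemma 2 (Hidden amplifier).** *There is a random strike $w\in[-1,1]$, with a finite rational distribution, such that for every $z\in\{\pm1\}^{B+1}$,*

$$P(Z)=\mathbb E_w(Z-w)_++H(z),\qquad H(z)=\sum_{I\in\mathcal I}\hat H_I\prod_{i\in I}z_i.\tag{13}$$

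*Here $\mathcal I$ consists of the subsets of $\{0,\dots,B\}$ of size at least $q$, and the $\hat H_I$ are rational with $|\hat H_I|\le2h^{-2}$.*

## 6. Hardness of Optimal Switching

We now build a problem around a secret $s\in\{\pm1\}^m$. Its other parameters are $q$, a number of rounds $L$, and a bias $\beta\in(0,1]$. Let $\gamma\doteq1/\rho<1/2$.

The modes are the strings of at most $B+1$ signs, together with an absorbing mode *off* that earns nothing. Thus $K=2^{B+2}$. The controller starts with the empty string. At date 1 it sees a uniform index $j_0\in\{1,\dots,m\}$ and chooses a sign $c_0$, which becomes its mode. There follow $L$ rounds of $B+2$ dates each:

1. **Guessing.** On the $i$th date of the round, for $i=1,\dots,B$, a fresh uniform index $j_i$ appears. The controller appends a sign $c_i$ to its mode. On the first of these dates it pays a fee of $\gamma\kappa$.

2. **Settlement or offer.** On the next date, with probability $1-\gamma$, the process *settles*. It shows a uniform $I\in\mathcal I$ and a label $Y\in\{\pm1\}$ with conditional mean $\beta\prod_{i\in I}s_{j_i}$. The controller receives
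$$\frac{\gamma}{1-\gamma}\cdot\frac{|\mathcal I|}{\beta}\,\hat H_I\,Y\prod_{i\in I}c_i$$
and goes off, and the process shows nothing further. With the remaining probability $\gamma$, the process shows a strike $w$ drawn as in Lemma 2. The controller either goes off or pays $w$ and keeps its mode.

3. **Selection.** On the last date, a position $i\in\{0,\dots,B\}$ is drawn with probabilities $(\omega,1,\dots,1)/M$. The next round begins with $j_i$ as its $j_0$ and $c_i$ as its $c_0$.

If no round settles, a final date shows the label $Y=s_{j_0}$ and pays $c_0Y$. A mode of the wrong length for its date, or any mode after settlement, goes off with no reward. The state $X_t$ consists of what has been shown in the current round, together with $j_0$. It is Markov and does not depend on the controller. There are $L(B+2)+2$ dates and at most two choices at each.

Let us compute the continuation values, writing $z_i\doteq c_is_{j_i}$. We claim that the continuation value between rounds is $z_0$. This is true after the last round. If it is true after a given round, then the value just before that round's selection is the weighted average of the $z_i$, which is $Z$. By (13), the value after the last guess is

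$$\gamma\,\mathbb E_w(Z-w)_++(1-\gamma)\frac{\gamma}{1-\gamma}H(z)=\gamma P(Z).$$

Because $P$ is increasing, each guess is best made with $z_i=1$. The value after the $i$th guess is therefore

$$\gamma P\Big(\frac{\omega z_0+z_1+\dots+z_i+B-i}{M}\Big).$$

By (12), the value before the round is $\gamma(\kappa+\rho z_0)-\gamma\kappa=z_0$, as claimed.

Every continuation value is thus a polynomial of degree at most three in $s$, with coefficients that are known functions of the date, mode and state. We take those coefficients as the features, and the multilinear monomials of $s$ of degree at most three as $\theta_t$. Multiplying all rewards and features by $\nu\doteq\beta h^22^{-B-2}$ puts them in $[-1,1]$. The problem is then realizable with at most $m^3$ features. Only the law of the label depends on $s$.

A good policy reveals much of the secret. Let $\hat s_j$ be the sign that a policy chooses at date 1 when $j_0=j$. Its value is at most $\nu\,\hat s^\top s/m$, and the optimal value is $\nu$. With $\epsilon\doteq\nu/2$, therefore,

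$$\text{every }\epsilon\text{-optimal policy has }\ \hat s^\top s\ge m/2.\tag{14}$$

A path, in contrast, reveals very little. Call the strikes, the selected positions, the round of settlement and the set $I$ the *plan* of the path. The plan is independent of $s$ and of the indices. It fails to settle with probability at most $2^{-L}$. Given a plan that settles, the path consists of independent uniform indices and one noisy parity of $|I|\ge q$ of those draws.

**Statistical queries.** Take $\beta\doteq1/2$, $L\doteq\lceil q\log_2m\rceil$ and $S\doteq m^{q/8}$. Suppose that $m$ is large and $B+1\le\sqrt m$. Let $\mathbb E_0$ denote expectation when the label is replaced by a fair coin. We compare queries with their values under $\mathbb E_0$, using the second-moment argument familiar for parities (Blum et al. 1994).

For any query $g$, the paths that do not settle contribute at most $2^{-L}\le1/(2S)$ to $|\mathbb Eg-\mathbb E_0g|$. The others contribute a quantity $\Delta(s)$. It is a mixture over plans, of total weight at most one, of terms

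$$\mathbb E\big[a(j_1,\dots,j_k)\,s_{j_1}\cdots s_{j_k}\big],\qquad|a|\le1,\quad q\le k\le B+1,$$

where $a$ does not depend on $s$. Square such a term and average over uniform $s$. Only those sequences of $2k$ indices survive in which every index occurs an even number of times. A union bound over pairings shows that their probability is at most $(2k-1)!!\,m^{-k}\le(k/m)^k\le m^{-q/2}$. By the inequalities of Jensen and Markov,

$$\mathbb P_s\big\{|\Delta(s)|>1/(2S)\big\}\le4S^2m^{-q/2}.$$

Now take a learner of cost $S$, and let the oracle answer $\mathbb E_0g$ whenever that answer is within tolerance. Fix the learner's random coins, and consider the run in which all answers are $\mathbb E_0g$. This run does not depend on $s$. It is the actual run for all but a fraction $4S^3m^{-q/2}=4m^{-q/8}$ of the secrets. By Hoeffding's inequality, its output satisfies (14) for at most a fraction $e^{-m/8}$ of them. For large $m$ the sum of these fractions is below $2/3$, so the learner fails on some secret.

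It remains to choose the parameters for given $T$ and $d$. Let $m\doteq\lfloor d^{1/3}\rfloor$. The construction uses at most $C_1q^2\log d$ dates, for an absolute constant $C_1$. We take $q\doteq\lfloor\sqrt{T/(C_1\log d)}\rfloor$ and pad with idle dates and zero features. If $d$ is large and $C_1\log d\le T\le d^{1/3}$, then $q\ge1$ and $B+1\le\sqrt m$, as required. We have arrived at the following theorem.

**Theorem 3 (Statistical-query lower bound).** *For all sufficiently large $d$ and all $T$ with $C\log d\le T\le d^{1/3}$, there are an accuracy $\epsilon$ and a family of realizable switching problems with*

- *$T$ dates and $d$ features,*
- *at most two choices per date, and*
- *$K$ and $1/\epsilon$ at most $\exp(C\sqrt{T/\log d})$,*

*on which every statistical-query learner has cost at least $\exp(c\sqrt{T\log d})$.*

Theorem 1 solves every problem with these parameters at cost $\exp O(\sqrt{T\log d})$, so the exponent is tight up to a constant factor. When $T=\lceil\log^3d\rceil$, all the parameters are polynomial in $d$ and polynomially many paths suffice, yet the cost is $d^{\Theta(\log d)}$.

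**Arbitrary algorithms.** A *noisy $k$-parity* of $s$ consists of $k$ independent uniform indices and the product of the corresponding entries of $s$, flipped with probability $1/4$. Known polynomial-time methods need roughly $m^{k/2}$ of them to recover $s$ (see Feldman, Perkins & Vempala 2018). We assume only that the exponent is unbounded.

*Sparse parity assumption.* For every $b>0$ there is a $k\ge3$ with the following property. No randomized polynomial-time algorithm, given $m^b$ noisy $k$-parities of a uniform $s$, finds $\hat s\in\{\pm1\}^m$ with $\hat s^\top s\ge m/2$ with probability at least $1/4$ for all large $m$.

Such an $\hat s$ would predict fresh labels with a constant advantage. The assumption therefore follows from the usual one, that sparse noisy parities are pseudorandom (cf. Alekhnovich 2003, Applebaum, Barak & Wigderson 2010).

Suppose that some learner runs in time $(dKT/\epsilon)^a$. Let $b\doteq3a+3$ and take the corresponding $k$. Use our construction with $q\doteq k^2$, $\beta\doteq2^{-B-1}$ and $L\doteq\lceil b\log_2m\rceil$. Then $K$, $\epsilon$ and the quantities in Lemma 2 do not depend on $m$, and $T=O(\log m)$. For large $m$, the learner reads at most $m^{3a+1}$ paths.

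We simulate these paths from noisy $k$-parities. First guess $s_1$. If the guess is right, we can obtain a noisy $(k-1)$-parity by waiting for a sample whose last index is 1 and dividing out $s_1$. This takes $m$ samples on average. Every integer $k'\ge k^2$ is a sum of terms equal to $k-1$ or $k$. For $k^2\le k'\le B+1$, concatenating such samples and multiplying their labels gives a parity of $k'$ independent uniform indices, with a known bias of at least $\beta$. Further random flips reduce the bias to exactly $\beta$.

To produce a path, we draw its plan, insert one such parity of length $|I|$, and draw the remaining indices uniformly. We give up if the plan does not settle. Over all the paths, this happens with probability at most $m^{3a+1}2^{-L}=o(1)$. The expected number of samples used is $O(m^{3a+2})$, so $m^b$ samples suffice with probability $1-o(1)$. The guess is right with probability $1/2$, and the learner succeeds on true paths with probability $2/3$. By (14), evaluating its first decision at each index yields the required $\hat s$ with probability at least $1/3-o(1)$. This contradicts the assumption and proves our last result.

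**Theorem 4 (No polynomial-time learner).** *Under the sparse parity assumption, no algorithm learns $\epsilon$-optimal policies for all realizable switching problems from sample paths in time polynomial in $d$, $K$, $T$ and $1/\epsilon$. This is so even with at most two choices per date.*

The absence of a polynomial-time learner carries over to the classical formulation, in which all switches are permitted and the modes share one basis. Each forbidden move can be allowed with a reward of $-3$, followed by a rescaling, without becoming better than an allowed move. The features of all the modes can be pooled into a common basis of size $dK$.

## 7. Conclusions and Future Work

We have shown that perfect features do not make optimal switching tractable, even though every policy can be evaluated on every path. This separates switching from stopping, and it shows that linear realizability can be computationally insufficient without any need for exploration. We have also shown that the exponential dependence on the horizon can be reduced to an exponential in its square root, and that statistical-query algorithms can do no better in general. The constants in both constructions are large, and we make no claim that the algorithm is practical in its present form.

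Two questions are left open. First, our lower bounds use a number of modes that grows with the exponent being proved. They show that the exponent of $d$ in any polynomial statistical-query bound must be at least of order $\log K$. They do not exclude a polynomial-time algorithm for each fixed $K$, or a quasi-polynomial one for all $K$. Second, they concern learners that see whole paths, as with historical data or ordinary regression Monte Carlo. They do not apply to a learner that can draw several successors of the same state, and it would be useful to know how few such draws are enough to remove the difficulty.
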